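# Sequential Hypothesis Test with a State-Independent Set of Byzantine Sensors: Voting Is a Mixed-Equilibrium Strategy Exactly When $c\le(s-2c)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mo and Hao studied sequential binary testing with $s$ independent, identical sensors, of which $1\le c<s/2$ are Byzantine. Their payoff is the asymptotic ratio of $\log(1/\text{error probability})$ to the Average Sample Number. They showed that a voting rule and a flip attack form an equilibrium of value $(s-2c)I$, where $I$ is the smaller Kullback–Leibler divergence of one sensor. That attack uses disjoint sets of sensors under the two hypotheses. We study the game in which the compromised set must be the same under both. This game has no pure equilibrium. We construct a mixed equilibrium for the expected payoff, and prove that voting is an equilibrium strategy if and only if $c\le(s-2c)^2$. Beyond this threshold, voting with quorum-dependent thresholds has a strictly larger expected payoff. For $s=2c+1$ the value is $(\sqrt{c/(4\pi)}+O(1))I$, while voting obtains $I$. The threshold comes from a sharp functional inequality that implies the Erdős–Ko–Rado theorem.

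## I. INTRODUCTION

An adversary who wants to mislead a sensor network has to capture sensors and then decide what they report. Capture may require physical access or tampering with a supply chain, and can precede the monitored event by a long time. The reports can then depend on the state of the system, but the captured set cannot.

Li, Mo and Hao [1] model sequential detection of a state $\theta\in\{0,1\}$ as a zero-sum game. Their detector waits until $s-c$ sensors have voted for one hypothesis. Their attacker corrupts the first $c$ sensors if $\theta=0$ and the last $c$ if $\theta=1$. This pair is an equilibrium of value $(s-2c)I$, provided the attacker may select its sensors after learning $\theta$.

In this paper we ask how far the value $(s-2c)I$ can be improved when the set is selected first. We keep the observation model and the payoff of [1], and the attacker still knows $\theta$ when it forges reports. Write $\delta=s-2c\ge1$ and let $c\ge1$. We prove the following.

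1. There is no pure equilibrium: the lower and upper values are $\delta I$ and $(s-c)I$. A mixed equilibrium exists, with value $v(s,c)I$, where $v(s,c)$ is the optimum of a finite problem on $c$-element sets (Theorem 4).
2. We have $v(s,c)=\delta$, so that voting is an equilibrium strategy, exactly when $c\le\delta^2$ (Theorem 5). If $s\to\infty$ and $c/\delta^2$ converges, the relative gain over voting vanishes exactly when the limit is at most one (Corollary 1).
3. We have $v(s,c)=\sqrt{c/(4\pi)}+O(\delta)$ (Theorem 5). The gain is therefore an unbounded factor when $\delta=o(\sqrt c)$.

The gain concerns the expected payoff, or equivalently the performance averaged over all placements of the compromised sensors. The performance at the worst placement cannot exceed $\delta I$. For $c>\delta^2$ we give bounds on $v(s,c)$, not a closed form.

*Related Work:*

Sequential testing goes back to Wald [2], and Byzantine detection was analyzed by Marano, Matta and Tong [3]. The closest work to ours is [1], which was extended to distributed networks in [4]. Ren, Yan and Mo [5] treat tests of fixed sample size. Voting rules for Byzantine change detection are studied in [6]–[8]. The guarantees in [1] and [4]–[8] are for the worst compromised set.

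Pan, Li and Tan [9] and Modak et al. [10] study sequential tests against an adversary who perturbs or selects the distribution of a single stream. Mixed equilibria appear in the fusion game of Abrardo et al. [11], where the strategies are flipping probabilities, and in the testing games of Yasodharan and Loiseau [12]. To our knowledge, the game of [1] has not been solved for a state-independent set.

Our combinatorial argument uses the shifting operation of Erdős, Ko and Rado [13]. From Ahlswede and Khachatrian [14] we take their complete intersection theorem, and also the observation that, after shifting, only pairs of sets covering an initial segment need attention. Reduction to a two-point inequality is familiar from hypercontractivity [15]. We are not aware of an earlier statement of Theorem 1. The change of measure in Theorem 2 is a standard technique [16].

Section II defines the game. Section III constructs the equilibrium and evaluates it. Section IV treats other payoffs and partly movable attackers. Section V gives examples, and Section VI concludes. The combinatorial proofs are in the Appendix.

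*Notations:* We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The family of $c$-element subsets of $[s]$ is $\mathcal K$, and $\operatorname{avg}$ is the uniform average over $\mathcal K$. Throughout, $c\ge1$ and $\delta=s-2c\ge1$. For $A,B\in\mathcal K$, exactly $\delta+|A\cap B|$ sensors lie outside $A\cup B$.

## II. PROBLEM FORMULATION

### A. Binary Hypothesis Testing

Sensor $i\in[s]$ observes $x_i(k)$ at times $k=1,2,\dots$. Given $\theta$, all observations are independent, with law $\nu$ if $\theta=0$ and law $\mu$ if $\theta=1$.

**Assumption 1.** The laws $\mu,\nu$ are mutually absolutely continuous. The divergences $I_1=D(\mu\|\nu)$ and $I_0=D(\nu\|\mu)$ are positive and finite.

Put $I=\min\{I_0,I_1\}$ and fix an everywhere finite version of $L=\log(\mathrm d\mu/\mathrm d\nu)$. The fusion center receives reports $x_i'(k)$. We set
$$S_i(n)=\sum_{k=1}^nL(x_i'(k)).$$

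### B. Byzantine Attack

**Assumption 2.** An attack $g$ has a compromised set $\mathcal C(g)\in\mathcal K$ that is the same for both values of $\theta$. Sensors outside $\mathcal C(g)$ report their observations. The reports of the sensors in $\mathcal C(g)$ are produced causally, and possibly at random, from $\theta$ and the observations of those sensors.

**Remark 1.** The flip attack of [1] touches $2c$ sensors over the two hypotheses, so it does not satisfy Assumption 2.

### C. Performance Metric

A detector $f$ is a sequence of possibly randomized sequential tests $(T_b,\hat\theta_b)$, indexed by a threshold parameter $b=1,2,\dots$. Here $T_b\ge1$ is the stopping time and $\hat\theta_b$ is the decision. The error probability and the Average Sample Number are
$$\epsilon_b(g)=\max_\theta\mathbb P^g_\theta[\hat\theta_b\ne\theta],\qquad D_b(g)=\max_\theta\mathbb E^g_\theta[T_b].$$
We require $D_b(g)<\infty$ and $\epsilon_b(g)\to0$ for every attack $g$. The payoff to the detector is
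$$\gamma(f,g)=\liminf_{b\to\infty}\frac{\log(1/\epsilon_b(g))}{D_b(g)}.\tag{1}$$
This is the metric of [1], written so that it is also defined when the two error probabilities differ or the limit does not exist.

A mixed strategy is a finitely supported distribution on detectors or on attacks. The players draw independently, and the payoff is the expectation of (1), again denoted by $\gamma$. A pair $(F^*,G^*)$ is an equilibrium if
$$\gamma(f,G^*)\le\gamma(F^*,G^*)\le\gamma(F^*,g)\quad\text{for all }f,g.$$

## III. EQUILIBRIUM STRATEGY PAIR

We first introduce a finite optimization problem. An attack and a detector then show that its optimum is the value of the game.

### A. Preliminary Results

Call $y\in[0,\infty)^{\mathcal K}$ a *feasible profile* if
$$y_Ay_B\le(\delta+|A\cap B|)^2\quad\text{for all }A,B\in\mathcal K,\tag{2}$$
including $A=B$. Define
$$v(s,c)=\max\{\operatorname{avg}y:\ y\text{ is feasible}\}.\tag{3}$$
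The case $A=B$ gives $y_A\le s-c$, so the maximum exists. Raising every entry below $\delta^2/(s-c)$ to that level preserves (2), because a product involving a raised entry is at most $\delta^2$. Hence every maximizer is strictly positive.

The next inequality is our main tool. It is proved in Appendix A.

**Theorem 1.** Let $\eta\ge1$, and let $u:\mathcal K\to[0,\infty)$ satisfy $u(A)u(B)\le\eta^{|A\cap B|}$ for all $A,B\in\mathcal K$. Then
$$(\operatorname{avg}u^2)^2\le\prod_{k=1}^{2c}\left[1+(\eta-1)\Big(\eta-1-\frac{2\delta}{k}\Big)_+\right].\tag{4}$$
In particular, $\operatorname{avg}u^2\le1$ whenever $\eta\le(s-c)/c$.

**Remark 2.** Suppose any two members of $\mathcal F\subseteq\mathcal K$ intersect, and let $p=|\mathcal F|/|\mathcal K|$. The function with $u^2=\eta$ on $\mathcal F$ and $u^2=1/\eta$ elsewhere satisfies the hypothesis, and
$$\operatorname{avg}u^2=1+(1-1/\eta)\big(p\eta-(1-p)\big).\tag{5}$$
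Taking $\eta=(s-c)/c$ gives $p\le c/s$, which is the Erdős–Ko–Rado theorem for $s>2c$. Taking $\mathcal F=\{A:1\in A\}$ shows that the constant $(s-c)/c$ cannot be increased.

A family is *$t$-intersecting* if any two of its members share at least $t$ elements. Let $Z$ be the symmetric random variable with
$$\mathbb P[Z=2x-c]=\binom cx^2\Big/\binom{2c}c,\qquad 0\le x\le c.$$
The following lemma is derived from [14] in Appendix B.

**Lemma 1.** For $1\le t\le c$, every $t$-intersecting $\mathcal F\subseteq\mathcal K$ satisfies $|\mathcal F|/|\mathcal K|\le\mathbb P[Z\ge t-1]$. Moreover,
$$w_c:=\mathbb E[Z_+]=c\binom{c-1}{\lfloor c/2\rfloor}^2\Big/\binom{2c}c=\sqrt{\frac{c}{4\pi}}+O(c^{-1/2}).$$

Our explicit profiles use a set $J\subseteq[s]$ of distrusted sensors. Define
$$z_J(A)=2|A\cap J|-|J|,\qquad
\varphi(z)=\begin{cases}\delta+z,&z\ge0,\\ \delta^2/(\delta-z),&z<0.\end{cases}$$

**Lemma 2.** For every $J\subseteq[s]$, the profile $y^J_A=\varphi(z_J(A))$ is positive and feasible.

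*Proof.* Put $z=z_J(A)$ and $z'=z_J(B)$, with $z\ge z'$. Counting inside $J$ gives $|A\cap B|\ge(z+z')/2$.

The function $\varphi$ is positive and increasing, and $\varphi(z)\varphi(-z)=\delta^2$. This proves (2) when $z+z'\le0$. If $z'\ge0$, then (2) follows from the arithmetic–geometric mean inequality. In the remaining case $z'<0<z+z'$, and
$$\varphi(z)\varphi(z')=\delta^2\Big(1+\frac{z+z'}{\delta-z'}\Big)\le\delta^2+\delta(z+z')\le\Big(\delta+\frac{z+z'}2\Big)^2.\qquad\blacksquare$$

### B. Attack Strategy

A sensor that is flipped under both hypotheses still carries information about $\theta$. To keep the detector from relying on it, the attacker lets each sensor remain honest for a random time with a heavy tail.

For $A\in\mathcal K$, the *delayed flip attack* $g_A$ has compromised set $A$. It draws independent times $N_i$, $i\in A$, with
$$\mathbb P[N_i\ge n]=1/n,\qquad n=1,2,\dots$$
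Sensor $i\in A$ reports truthfully at times $k<N_i$. From time $N_i$ on, it reports fresh independent samples from $\mu$ if $\theta=0$ and from $\nu$ if $\theta=1$. The attack depends on neither the detector nor $b$.

**Theorem 2.** For every detector $f$, the profile $y_A=\gamma(f,g_A)/I$ is feasible.

*Proof.* Fix $A,B\in\mathcal K$, possibly equal, and put $R=\delta+|A\cap B|$. Under $g_B$, the laws of any finite number of reports under the two states are mutually absolutely continuous. Since $T_b$ is almost surely finite, $\epsilon_b(g_B)>0$. We claim that
$$\limsup_{b\to\infty}\frac{\log(1/\epsilon_b(g_B))}{\mathbb E^{g_A}_\theta[T_b]}\le RI_\theta,\qquad\theta=0,1.\tag{6}$$
By symmetry it suffices to take $\theta=1$. Let $E_{b,n}=\{T_b\le n,\ \hat\theta_b=1\}$. Let $\mathbb Q$ be the law under which all reports are independent, with distribution $\mu$ on $B\setminus A$ and $\nu$ elsewhere.

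Under $\mathbb P_0^{g_B}$, consider the event that $N_i=1$ for $i\in B\setminus A$ and $N_i>n$ for $i\in A\cap B$. It has probability at least $(n+1)^{-c}$. Conditionally on it, the reports up to time $n$ follow $\mathbb Q$. Therefore
$$\mathbb Q[E_{b,n}]\le(n+1)^c\,\epsilon_b(g_B).\tag{7}$$

Now consider $\mathbb P_1^{g_A}$ conditionally on $(N_i)_{i\in A}$. Its log-likelihood ratio with respect to $\mathbb Q$ up to time $n$ is
$$\Lambda_n=\sum_{i\notin A\cup B}S_i(n)+\sum_{i\in A}S_i(\min\{n,N_i-1\}).$$
The second sum is eventually constant, so $\Lambda_n/n\to RI_1$ almost surely under $\mathbb P_1^{g_A}$. Fix $\xi>0$. Changing measure conditionally on the $N_i$ and then averaging over them gives
$$\mathbb P_1^{g_A}[E_{b,n}]\le\mathbb P_1^{g_A}[\Lambda_n>n(RI_1+\xi)]+e^{n(RI_1+\xi)}\,\mathbb Q[E_{b,n}].\tag{8}$$

Choose
$$n=n_b=\left\lfloor\frac{\log(1/\epsilon_b(g_B))}{RI_1+2\xi}\right\rfloor,$$
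which tends to infinity. The first term on the right of (8) tends to zero. By (7), the second is at most $(n_b+1)^ce^{-\xi n_b}$, which also tends to zero. Since $\mathbb P_1^{g_A}[\hat\theta_b=0]\to0$, we get $\mathbb P_1^{g_A}[T_b>n_b]\to1$. Thus $\mathbb E_1^{g_A}[T_b]\ge(1-o(1))n_b$, and letting $\xi\to0$ proves (6).

It follows that
$$\limsup_{b\to\infty}\frac{\log(1/\epsilon_b(g_B))}{D_b(g_A)}\le RI.$$
The case $A=B$ shows that each $\gamma(f,g_A)$ is finite. Multiply this inequality by the one with $A$ and $B$ exchanged, and interchange the two denominators. The result is $\gamma(f,g_A)\gamma(f,g_B)\le R^2I^2$. $\blacksquare$

### C. Detection Strategy

For $h>0$, define the local crossing times
$$\tau_i^+(h)=\inf\{n:S_i(n)\ge h\},\qquad\tau_i^-(h)=\inf\{n:S_i(n)\le-h\}.$$
We use two standard facts about an honest sensor:
$$\mathbb P_0[\tau_i^+(h)<\infty]\le e^{-h},\qquad\lim_{h\to\infty}\mathbb E_1\left|\frac{\tau_i^+(h)}h-\frac1{I_1}\right|=0.\tag{9}$$
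The first is the maximal inequality for the martingale $e^{S_i(n)}$. The second is the $L^1$ law for first passage times of a random walk with finite positive mean [17, Ch. 3]. The same facts hold for $\tau_i^-$ with the hypotheses exchanged.

Given a positive feasible profile $y$, assign the threshold $b/\sqrt{y_A}$ to the quorum $[s]\setminus A$. Set
$$T_b^\pm=\min_{A\in\mathcal K}\ \max_{i\notin A}\ \tau_i^\pm\big(b/\sqrt{y_A}\big).$$
The *quorum rule* $f^y$ stops at $T_b=\min\{T_b^+,T_b^-\}$. It decides $1$ if $T_b^+<T_b^-$ and $0$ if $T_b^-<T_b^+$, and it breaks ties by a fair coin. For $y\equiv\delta$ this is the voting rule of [1], with a rescaled threshold.

**Theorem 3.** For every positive feasible $y$, the rule $f^y$ is a detector in the sense of Section II-C, and every attack $g$ satisfies
$$\gamma(f^y,g)\ge y_{\mathcal C(g)}\,I.$$

*Proof.* Let $B=\mathcal C(g)$. The quorum $[s]\setminus B$ is honest, so (9) gives
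$$\mathbb E_\theta^g[T_b]\le(1+o(1))\frac{b}{I_\theta\sqrt{y_B}}.\tag{10}$$

Suppose $\theta=0$ and the decision is $1$. Then, for some $A$, each of the $\delta+|A\cap B|$ honest sensors outside $A\cup B$ has crossed $b/\sqrt{y_A}$. By independence, (9) and (2),
$$\mathbb P_0^g[\hat\theta_b=1]\le\sum_{A\in\mathcal K}\exp\Big(-\frac{b(\delta+|A\cap B|)}{\sqrt{y_A}}\Big)\le\binom sc e^{-b\sqrt{y_B}}.\tag{11}$$
The other error probability obeys the same bound. Substituting (10) and (11) into (1) proves the theorem. $\blacksquare$

Let $G^*$ play $g_A$ with $A$ uniform on $\mathcal K$. Let $F^*$ play the quorum rule of a maximizer of (3), after a uniformly random relabeling of the sensors.

**Theorem 4.** In pure strategies,
$$\sup_f\inf_g\gamma(f,g)=\delta I<(s-c)I=\inf_g\sup_f\gamma(f,g),$$
so no pure equilibrium exists. The pair $(F^*,G^*)$ is a mixed equilibrium with value $v(s,c)I$. The voting rule is an equilibrium strategy if and only if $v(s,c)=\delta$.

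*Proof.* The constant profile guarantees $\delta I$ by Theorem 3. Theorem 2 for two disjoint sets shows that no detector guarantees more.

Against an attack with compromised set $A$, use the feasible profile equal to $s-c$ at $A$ and to $\delta^2/(s-c)$ elsewhere. It earns at least $(s-c)I$. By Theorem 2, no detector earns more against $g_A$. This gives the upper value.

Theorem 2 gives $\gamma(f,G^*)\le v(s,c)I$ for every $f$. A random relabeling maps any fixed $\mathcal C(g)$ to a uniform member of $\mathcal K$. Hence Theorem 3 gives $\gamma(F^*,g)\ge v(s,c)I$ for every $g$.

Finally, the payoff guaranteed by voting is exactly $\delta I$. In a zero-sum game with an equilibrium, a strategy belongs to an equilibrium exactly when it guarantees the value. $\blacksquare$

### D. Value of the Game

**Theorem 5.** Let $c\ge1$ and $\delta=s-2c\ge1$.

(1) If $c\le\delta^2$, then $v(s,c)=\delta$.

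(2) If $c>\delta^2$, then
$$\delta<\delta+\frac{c-\delta^2}{s(\delta+1)}\le v(s,c)\le\delta\exp\left(\frac{(c-\delta^2)^2}{c\,\delta^2}\right).$$

(3) In all cases, $w_c\le v(s,c)\le w_c+\delta+1$.

*Proof.* The constant profile gives $v(s,c)\ge\delta$. For a feasible $y$, put $u(A)=\sqrt{y_A/\delta}$ and $\eta=1+1/\delta$. Then
$$u(A)u(B)\le1+|A\cap B|/\delta\le\eta^{|A\cap B|},$$
so Theorem 1 applies. The factors in (4) with $k\le2\delta^2$ equal one. This proves part (1).

If $c>\delta^2$, there are $2(c-\delta^2)$ further factors, each at most
$$1+\frac1\delta\Big(\frac1\delta-\frac\delta c\Big)=1+\frac{c-\delta^2}{c\,\delta^2}.$$
Taking square roots gives the upper bound in part (2). For the lower bound, use Lemma 2 with $J=\{1\}$:
$$\operatorname{avg}y^{\{1\}}=\frac cs(\delta+1)+\frac{c+\delta}s\cdot\frac{\delta^2}{\delta+1}=\delta+\frac{c-\delta^2}{s(\delta+1)}.$$

For part (3), let $y$ be feasible and put $\mathcal F_t=\{A:y_A>\delta+t-1\}$. By constraint (2), this family is $t$-intersecting. Since $y_A\le\delta+c$, Lemma 1 gives
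$$\operatorname{avg}y\le\delta+\sum_{t=1}^c\frac{|\mathcal F_t|}{|\mathcal K|}\le\delta+\sum_{t=1}^c\mathbb P[Z\ge t-1]\le\delta+1+w_c.$$

For the lower bound take $J=[s]\setminus[c]$. Since $\varphi(z)\ge(\delta+z)_+$, we have
$$y_A^J\ge\big(c-2|A\cap[c]|\big)_+.$$
Let $A$ be uniform on $\mathcal K$, and extend $A\cap[2c]$ uniformly at random to a $c$-element subset $A'$ of $[2c]$. By symmetry, $A'$ is uniform. Also $c-2|A\cap[c]|\ge c-2|A'\cap[c]|$, and the right side has the law of $Z$. Thus $\operatorname{avg}y^J\ge w_c$. $\blacksquare$

The gain from one distrusted sensor is small. Distrusting a fixed fraction of the sensors turns it into a constant factor, at the same threshold.

To show this we use the central limit theorem for sampling without replacement [18], in the following form. Let $J\subseteq[s]$ be uniform of a given size, with $|J|/s\to\tau\in(0,1)$. Let $a_1,\dots,a_s$ be uniformly bounded vectors of fixed dimension, possibly depending on $s$, whose empirical covariance tends to $\Sigma$. Then $\sum_{i\in J}a_i$, centered and divided by $\sqrt s$, converges in law to $N(0,\tau(1-\tau)\Sigma)$.

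**Corollary 1.** Let $s\to\infty$ with $c/\delta^2\to\lambda\in[0,\infty]$.

- If $\lambda\le1$, then $v(s,c)/\delta\to1$.
- If $1<\lambda<\infty$, then $\liminf v(s,c)/\delta>1$ and $\limsup v(s,c)/\delta<\infty$.
- If $\lambda=\infty$, then $v(s,c)\sim\sqrt{c/(4\pi)}$ and $v(s,c)/\delta\to\infty$.

*Proof.* Everything follows directly from Theorem 5 except the lower bound in the second case. In that case $c/s\to1/2$. Fix $\tau\in(0,1)$ and take $|J|=\lfloor\tau s\rfloor$.

The law of $z_J(A)$ is the same whether $A$ or $J$ is drawn uniformly, and its mean is $-|J|\delta/s$. The central limit theorem shows that $z_J(A)/\delta$ converges in law to
$$W_\tau\sim N\big(-\tau,\ 2\lambda\tau(1-\tau)\big).$$
Using $\varphi(z)=\delta+z+z_-^2/(\delta+z_-)$ and Fatou's lemma, we obtain
$$\liminf\frac{v(s,c)}\delta\ge1-\tau+\mathbb E\left[\frac{(W_\tau)_-^2}{1+(W_\tau)_-}\right].$$
By dominated convergence, the expectation is $\lambda\tau+o(\tau)$ as $\tau\to0$. The right side therefore exceeds one for small $\tau$. $\blacksquare$

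**Remark 3.** The order of averaging matters. We evaluate (1) for each compromised set and then average, as the mixed extension of the game prescribes. Suppose instead that error probabilities and sample numbers are averaged over $G^*$ before the ratio is formed. The largest error probability then determines the numerator up to an additive constant, and (6) for disjoint sets bounds the ratio by $\delta I$.

## IV. EXTENSIONS

### A. Other Attitudes to Risk

By Theorem 2, a detector that beats voting at one placement loses to it at every disjoint placement. Whether this exchange is worthwhile depends on the utility assigned to performance. For power utilities the threshold is again exact.

**Theorem 6.** Fix $r>0$, and let the payoff be the expectation of $\gamma^r$. The voting rule is an equilibrium strategy if and only if
$$\Big(1+\frac1\delta\Big)^r\le\frac{s-c}c.$$

*Proof.* As in Theorem 4, the game has an equilibrium with value $I^r\max_y\operatorname{avg}y^r$, where $y$ ranges over feasible profiles. Voting guarantees exactly $(\delta I)^r$.

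Put $\eta=(1+1/\delta)^r$. For feasible $y$, the function $u(A)=(y_A/\delta)^{r/2}$ satisfies the hypothesis of Theorem 1. Hence $\operatorname{avg}y^r\le\delta^r$ when $\eta\le(s-c)/c$. For larger $\eta$, equation (5) with $p=c/s$ shows that the profile $y^{\{1\}}$ has $\operatorname{avg}y^r>\delta^r$. $\blacksquare$

### B. Partly Movable Attackers

Now relax Assumption 2 by allowing the attacker to exchange up to $d$ sensors after learning the state. It uses a set $A_\theta\in\mathcal K$ under state $\theta$, with $|A_0\setminus A_1|\le d$. Section III treats $d=0$, and the flip attack of [1] has $d=c$. The unbounded gain persists as long as a fixed fraction of the set cannot be moved.

**Theorem 7.** Let $c\to\infty$, $\delta=o(\sqrt c)$ and $d/c\to\rho<1$. Draw $J$ uniformly among sets of size $\lfloor s/2\rfloor$ and use the quorum rule of $y^J$. Uniformly over these attacks, the expected payoff is at least
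$$\big(1-\sqrt\rho-o(1)\big)\sqrt{\frac c{4\pi}}\;I.$$

*Proof.* Apply (10) and (11) under each state separately. The payoff is at least
$$I\min\{y^J_{A_0},y^J_{A_1}\}\ge I\,\big(\min\{z_J(A_0),z_J(A_1)\}\big)_+.$$

Take any sequence of attacks. Passing to a subsequence, assume $|A_0\setminus A_1|/c\to\rho'\le\rho$. By the central limit theorem above, $(z_J(A_0),z_J(A_1))/\sqrt{c/2}$ converges in law to a centered Gaussian pair $(V,W)$ with unit variances and $\operatorname{Var}(V-W)=4\rho'$.

Since $|V-W|=|V_+-W_+|+|V_--W_-|$, symmetry gives $\mathbb E|V_+-W_+|=\frac12\mathbb E|V-W|$. Consequently,
$$\mathbb E\big[(\min\{V,W\})_+\big]=\mathbb E[V_+]-\tfrac14\mathbb E|V-W|=\frac{1-\sqrt{\rho'}}{\sqrt{2\pi}}.$$
Fatou's lemma finishes the proof. $\blacksquare$

**Remark 4.** For $\rho=0$ this constant is optimal by Theorems 4 and 5. We do not claim optimality for $\rho>0$.

## V. NUMERICAL EXAMPLES

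The smallest network in which voting is beaten has $s=5$ and $c=2$. Choose one sensor at random to distrust. Accept a hypothesis when three of the other four sensors have crossed the level $h$ in its direction, or when any three sensors have crossed $2h$. This is the quorum rule of $y^{\{1\}}$. It earns at least $2I$ if the distrusted sensor is compromised, which has probability $2/5$, and at least $I/2$ otherwise. Its expected payoff is at least $1.1I$, compared with $I$ for voting.

The following values are computed from Theorem 5.

| $s$ | $c$ | Voting payoff divided by $I$ | $v(s,c)$ |
|---|---|---|---|
| 10 | 3 | 4 | 4 |
| 10 | 4 | 2 | 2 |
| 1001 | 500 | 1 | between 6.30 and 8.31 |
| 10001 | 5000 | 1 | between 19.94 and 21.95 |

The simulations in [1] use $s=10$ and $c\le4$. All of them satisfy $c\le(s-2c)^2$, and $c=4$ lies exactly on the threshold.

## VI. CONCLUSION

When the compromised set cannot depend on the state, the game of [1] has no pure equilibrium. Delayed flip attacks and randomized quorum rules form a mixed one. Voting remains an equilibrium strategy exactly when $c\le(s-2c)^2$. When $s-2c=o(\sqrt c)$, the best expected performance is asymptotic to $\sqrt{c/(4\pi)}\,I$, an unbounded factor above voting. The exact asymptotic value when $c/(s-2c)^2$ tends to a finite limit above one remains open.

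## VII. APPENDIX

### A. Proof of Theorem 1

We may assume that $u$ is not identically zero.

**Step 1: shifting.** We first reduce to functions satisfying
$$u\big((A\setminus\{j\})\cup\{i\}\big)\ge u(A)\quad\text{whenever }i<j,\ j\in A,\ i\notin A.\tag{12}$$
Fix $i<j$ and let $\sigma$ be their transposition. Call a set *left* if it contains $i$ but not $j$. Define
$$\tilde u(A)=\begin{cases}\max\{u(A),u(\sigma A)\},&A\text{ is left},\\ \min\{u(A),u(\sigma A)\},&\text{otherwise}.\end{cases}$$
This permutes the values of $u$, so it preserves $\operatorname{avg}u^2$.

It also preserves the hypothesis. If at least one of $A,B$ is not left, then
$$\tilde u(A)\tilde u(B)\le\max\{u(A)u(B),\,u(\sigma A)u(\sigma B)\}\le\eta^{|A\cap B|}.$$
If both are left, each of the four pairs in $\{A,\sigma A\}\times\{B,\sigma B\}$ has an intersection of size at most $|A\cap B|$. The same bound follows because $\eta\ge1$.

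Whenever this operation changes $u$, it strictly decreases $\sum_Au(A)\sum_{l\in A}l$. There are finitely many rearrangements of $u$, so repeating the operation leads to (12).

**Step 2: conditional averages.** For $0\le m\le s$, call $X\subseteq[m]$ an *$m$-trace* if $X=A\cap[m]$ for some $A\in\mathcal K$. Let $U_m(X)$ be the average of $u(A)^2$ over those $A$. Define
$$K_m=\max_{X,Y}\ U_m(X)\,U_m(Y)\,\eta^{-2|X\cap Y|}>0,$$
where $X,Y$ range over $m$-traces. Then $K_s\le1$ and $K_0=(\operatorname{avg}u^2)^2$. We will bound $K_{m-1}/K_m$.

Fix $1\le m\le s$ and two $(m-1)$-traces $X,Y$. Put
$$n=s-m+1,\quad a=c-|X|,\quad a'=c-|Y|,\quad p=a/n,\quad q=a'/n.$$
Write $X_0=X$ and $X_1=X\cup\{m\}$, and define $Y_0,Y_1$ likewise. Then
$$U_{m-1}(X)=(1-p)\,U_m(X_0)+p\,U_m(X_1),$$
and similarly for $Y$ with $q$. An extension is an $m$-trace exactly when its weight is positive, and terms of weight zero are omitted. Set
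$$\omega_{ij}=\frac{U_m(X_i)\,U_m(Y_j)}{K_m\,\eta^{2|X\cap Y|}},\qquad\Omega=\frac{U_{m-1}(X)\,U_{m-1}(Y)}{K_m\,\eta^{2|X\cap Y|}}.$$
Thus
$$\Omega=(1-p)(1-q)\,\omega_{00}+(1-p)q\,\omega_{01}+p(1-q)\,\omega_{10}+pq\,\omega_{11}.\tag{13}$$
By the definition of $K_m$, we have $\omega_{00},\omega_{01},\omega_{10}\le1$ and $\omega_{11}\le\eta^2$. So $\Omega\le1$ unless
$$pq>0\quad\text{and}\quad\omega:=\omega_{11}>1.\tag{14}$$

**Step 3: condition (14) forces $X\cup Y=[m-1]$.** Suppose instead that some $e\in[m-1]$ lies in neither set. Replacing $m$ by $e$ is a bijection from the sets with $m$-trace $X\cup\{m\}$ to those with $m$-trace $X\cup\{e\}$. By (12),
$$U_m(X\cup\{m\})\le U_m(X\cup\{e\}).$$
The traces $X\cup\{e\}$ and $Y\cup\{m\}$ intersect in $X\cap Y$. Hence $\omega_{11}\le1$, contradicting (14).

Under (14) we therefore have $|X|+|Y|\ge m-1$. With $k=2c-m+1$, this gives
$$2\le a+a'\le k=n-\delta.$$
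In particular $m\le2c$ and $p+q<1$. Thus all four weights in (13) are positive, and $pq\le1/4$. Put $\zeta=1+2\delta/k$. Since $n-a\ge a'+\delta$ and $n-a'\ge a+\delta$,
$$\frac{(1-p)(1-q)}{pq}\ge\Big(1+\frac\delta a\Big)\Big(1+\frac\delta{a'}\Big)\ge\Big(1+\frac{2\delta}{a+a'}\Big)^2\ge\zeta^2.\tag{15}$$
The middle step uses $1/a+1/a'\ge4/(a+a')$ and $1/(aa')\ge4/(a+a')^2$.

**Step 4: the two-point estimate.** Continue to assume (14). By definition, $\omega_{00}\omega_{11}=\omega_{01}\omega_{10}\le1$, so $\omega_{00}\le1/\omega$. Equations (13) and (15) give
$$\begin{aligned}
\Omega&\le1+pq(\omega-1)-(1-p)(1-q)(1-1/\omega)\\
&\le1+pq\,(1-1/\omega)(\omega-\zeta^2)\\
&\le1+\tfrac14(1-\eta^{-2})(\eta^2-\zeta^2)_+\\
&\le1+(\eta-1)(\eta-\zeta)_+.
\end{aligned}$$
The last line uses $1-\eta^{-2}\le2(\eta-1)/\eta$ and $(\eta^2-\zeta^2)_+\le2\eta(\eta-\zeta)_+$.

Maximizing over $X,Y$ shows that $K_{m-1}\le K_m$ for $m>2c$, and that
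$$K_{m-1}\le K_m\left[1+(\eta-1)\Big(\eta-1-\frac{2\delta}{2c-m+1}\Big)_+\right]\quad\text{for }1\le m\le2c.$$
Multiplying these inequalities proves (4). If $\eta\le(s-c)/c=1+\delta/c$, every factor equals one. $\blacksquare$

### B. Proof of Lemma 1

The complete intersection theorem [14] states that, for $1\le t\le c$ and $s>2c-t$, the largest size of a $t$-intersecting subfamily of $\mathcal K$ is
$$\max_{0\le l\le(s-t)/2}\big|\{A\in\mathcal K:\ |A\cap[t+2l]|\ge t+l\}\big|.$$
These families are empty for $l>c-t$. So only lengths $j=t+2l\le2c-t$ matter.

Let $A$ be uniform on $\mathcal K$. As in the proof of Theorem 5, couple it with a uniform $c$-element subset $A'$ of $[2c]$ containing $A\cap[2c]$. Put $Z_j=2|A'\cap[j]|-j$, so that $Z_c$ has the law of $Z$. Then
$$\frac{|\mathcal F|}{|\mathcal K|}\le\max\big\{\mathbb P[Z_j\ge t]:\ 0\le j\le2c,\ j\equiv t\ (\mathrm{mod}\ 2)\big\}.\tag{16}$$

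Take $j\le2c-2$ of this parity. The events $\{Z_j\ge t\}$ and $\{Z_{j+2}\ge t\}$ differ only when $Z_{j+1}=t-1$ and steps $j+1$ and $j+2$ have the same sign. Given $Z_{j+1}=t-1$, these steps are upward with probabilities
$$p_1=\frac12+\frac{t-1}{2(j+1)},\qquad p_2=\frac12-\frac{t-1}{2(2c-j-1)}.$$
The probability that both are upward minus the probability that both are downward is $p_1+p_2-1$. Hence
$$\mathbb P[Z_{j+2}\ge t]-\mathbb P[Z_j\ge t]=\mathbb P[Z_{j+1}=t-1]\,\frac{t-1}2\Big(\frac1{j+1}-\frac1{2c-j-1}\Big).$$
This is nonnegative for $j+1\le c$ and nonpositive for $j+1\ge c$. The maximum in (16) is therefore attained at $j=c$ or $j=c-1$, according to parity. In both cases it is at most $\mathbb P[Z_c\ge t-1]$.

Finally,
$$(2x-c)\binom cx^2=c\left[\binom{c-1}{x-1}^2-\binom{c-1}x^2\right].$$
The sum over $x>c/2$ telescopes to the stated formula for $w_c$, and Stirling's formula gives its expansion. $\blacksquare$
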